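# A progressive mixture estimator for all sample splits at once

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – The oracle inequality for the progressive mixture estimator requires the size $L$ of the test set to be fixed beforehand, with one value for all models. We construct an estimator whose Kullback–Leibler risk bound is an infimum over the model and over $L$. The leading constant is one, and the only assumption is exchangeability. We then characterize, by an inequality of Kraft type, the penalties that any estimator can attain in such a bound. Our construction reproduces each attainable penalty to within $1/L$. An application to classification trees is given.

RÉSUMÉ. – Nous construisons un estimateur par mélanges emboîtés dont la borne de risque de Kullback–Leibler est optimisée à la fois sur le modèle et sur la taille $L$ de l'échantillon de test, sous la seule hypothèse d'échangeabilité. Une inégalité de type Kraft caractérise, à $1/L$ près, toutes les pénalités réalisables. Nous appliquons ce résultat aux arbres de classification.

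## 1. INTRODUCTION

The progressive mixture estimator is due to Barron [2], Catoni [7] and Yang [16]. Blanchard [3] studied it for regression with $N$ exchangeable observations, one of which is to be predicted. Estimators $Q_{m,N-L}$, indexed by a countable set of models with prior $\pi$, are trained on $N-L$ observations and mixed with the help of the others. Theorem 1 of [3] bounds the Kullback–Leibler risk $R$ of the result by

$$\inf_m\Big\{R(Q_{m,N-L})+\frac1L\log\frac1{\pi(m)}\Big\}.\tag{1}$$

A large $L$ deprives the estimators of data, and a small $L$ inflates the penalty. The best compromise depends on the model and on the unknown distribution, and a wrong choice can cost a power of $N$ in the remainder.

Later work allowed the estimators to be updated along the test set [16,17], covered other losses [1,13], and obtained deviation bounds for fixed dictionaries [6,9,12]. In these results one test set serves all the candidates. The closest result we know in which it does not is due to Cesa-Bianchi, Conconi and Gentile [8], who test each candidate on the $L$ observations it has not seen. They assume independent data and a bounded loss, and their remainder has order $\sqrt{(\log N)/L}$.

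We let every candidate $k$ have its own test size $L_k$. Theorem 1 below gives a single estimator with penalties

$$\frac1{L_k}\log\frac{L^*}{L_k\,\pi(k)},\qquad L^*=\max_kL_k .$$

When the sizes are equal this is (1), with the same constant. In general it moves the choice of $L$ inside the infimum. Theorem 2 shows that the construction is essentially complete: whatever penalties some estimator attains, ours attains them to within $1/L_k$. A slightly weaker converse holds even for i.i.d. data, and it shows that the term $\log(L^*/L_k)$ is necessary, with its constant one. To our knowledge both theorems are new.

Section 2 defines the estimator and proves the main inequality. Section 3 derives bounds that adapt to the test size, and Section 4 applies them to trees. Section 5 contains the converse. Section 6 discusses related ideas and the limits of the results.

## 2. A NESTED PROGRESSIVE ESTIMATOR FOR REGRESSION

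Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with an exchangeable joint law $P$. We predict $Y_N$ from $X_N$ and $Z_1^{N-1}$. (In [3] the new observation has index 1.)

For $0\le t\le N-1$, a *$t$-predictor* is a Markov kernel $Q(dy\mid x;z_1^t)$. With $H$ denoting the Kullback–Leibler divergence, its risk is

$$R(Q)=E_P\,H\big(P(Y_N\in\cdot\mid X_N,Z_1^{N-1}),\,Q(\cdot\mid X_N;Z_1^t)\big)\in[0,\infty].$$

A $t$-predictor is also a $t'$-predictor for $t'\ge t$, with the same risk, and $R$ is convex. An *estimator* is an $(N-1)$-predictor.

An *$L$-strategy* is a sequence $S=(S_t)_{N-L\le t\le N-1}$ in which $S_t$ is a $t$-predictor. Its mean risk is

$$\bar R(S)=\frac1L\sum_{t=N-L}^{N-1}R(S_t).$$

The strategy is *frozen* if all the $S_t$ equal one $(N-L)$-predictor $Q$. Then $\bar R(S)=R(Q)$, which is the situation of (1). A $1$-strategy is simply an estimator.

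We need two operations on strategies. The first is Bayesian mixing. Its analysis is the classical one [2,3,7,16], and we include it for completeness.

LEMMA 1. – *Let $(S^j)$ be a countable family of $L$-strategies and $(\omega_j)$ a probability vector. There is an $L$-strategy $V$, called their mixture, such that for all exchangeable $P$ and all $j$,*

$$\bar R(V)\le\bar R(S^j)+\frac1L\log\frac1{\omega_j}.$$

*Proof.* – Discard the indices of weight zero. Let $s^j_t$ be a finite, jointly measurable density of $S^j_t$ with respect to $\mu_t=\sum_i\omega_iS^i_t$. For $N-L\le t\le N$ put

$$\Lambda^j_t=\prod_{i=N-L}^{t-1}s^j_i(Y_{i+1}\mid X_{i+1};Z_1^i),\qquad W_t=\sum_j\omega_j\Lambda^j_t .$$

For $t<N$ let $V_t=\sum_j\omega_j\Lambda^j_tS^j_t/W_t$ if $0<W_t<\infty$, and $V_t=\mu_t$ otherwise. Let $v_t$ be the same combination of the densities.

Fix $j$ with $\bar R(S^j)<\infty$. The conditional law of $Y_N$ then has a density $f$ with respect to $\mu_t$, almost surely. At the point $Y_N$ we have $s^j_t>0$ and $v_t<\infty$ almost surely. Moreover $\log(f/s^j_t)$ is integrable and $\log(f/v_t)$ has an integrable negative part. Subtracting, and then exchanging $Z_N$ with $Z_{t+1}$, we obtain

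$$R(V_t)-R(S^j_t)=E\log\frac{s^j_t}{v_t}(Y_{t+1}\mid X_{t+1};Z_1^t),$$

where the integrand has an integrable negative part.

The same exchange shows that $s^j_t>0$ and $v_t<\infty$ at $Z_{t+1}$, almost surely. Start from $W_{N-L}=1$ and use $W_t\ge\omega_j\Lambda_t^j$. By induction, almost surely $0<W_t<\infty$ and $W_{t+1}=W_t\,v_t(Y_{t+1}\mid X_{t+1};Z_1^t)$. The sum over $t$ of the last display is therefore $E\log(\Lambda^j_N/W_N)\le\log(1/\omega_j)$. □

The second operation shortens a strategy at no cost. Deleting its first predictor would not do, since that predictor may be the best one. We spread it over the others instead.

LEMMA 2. – *For an $(L+1)$-strategy $S$, define the $L$-strategy $TS$ by*

$$(TS)_t=\frac{L\,S_t+S_{N-L-1}}{L+1},\qquad N-L\le t\le N-1 .$$

*Then $\bar R(TS)\le\bar R(S)$.*

*Proof.* – By convexity, $(L+1)R((TS)_t)\le L\,R(S_t)+R(S_{N-L-1})$. Average over the $L$ values of $t$. □

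Let now $\mathcal K$ be a countable set of *candidates*. Candidate $k$ consists of a size $L_k\in\{1,\dots,N\}$ and an $L_k$-strategy $S^k$. Put $L^*=\max_kL_k$, and take weights $w_k\ge0$ such that

$$\alpha_u=\sum_{k:L_k=u}w_k\le1\qquad(1\le u\le L^*).$$

We define $u$-strategies $V^u$ by downward induction.

- $V^{L^*}$ is the mixture of the candidates of size $L^*$ with weights $w_k$. The unused mass $1-\alpha_{L^*}$ is given to any one of them.
- For $u<L^*$, $V^u$ is the mixture of $TV^{u+1}$, with weight $1-\alpha_u$, and of the candidates of size $u$, with weights $w_k$.

The *nested estimator* is $\widehat Q=V^1$. The last observations are reused at every level of the construction.

The two lemmas give $\bar R(V^u)\le\bar R(V^{u+1})-u^{-1}\log(1-\alpha_u)$. We chain these inequalities for $u<L_k$ and apply Lemma 1 once more at level $L_k$. This yields, for every $k$,

$$R(\widehat Q)\le\bar R(S^k)+\frac1{L_k}\log\frac1{w_k}+C_{L_k},\qquad C_L=\sum_{u<L}\frac1u\log\frac1{1-\alpha_u}.\tag{2}$$

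THEOREM 1. – *Let $\pi$ be a probability on $\mathcal K$. There are weights, depending only on $\pi$ and the sizes, such that for every exchangeable $P$ the nested estimator satisfies*

$$R(\widehat Q)\le\inf_{k\in\mathcal K}\Big\{\bar R(S^k)+\frac1{L_k}\log\frac{L^*}{L_k\,\pi(k)}\Big\}.\tag{3}$$

*Proof.* – We may assume $\pi>0$, since discarding candidates does not increase $L^*$. Put $\pi_u=\sum_{k:L_k=u}\pi(k)$ and $\Pi_u=\sum_{u'\ge u}\pi_{u'}$, so that $\Pi_u>0$ for $u\le L^*$. The number $C_u$ involves only candidates of size less than $u$. We can thus define, by upward induction,

$$w_k=\pi(k)\,\frac u{L^*}\,e^{uC_u}\qquad\text{for }L_k=u .$$

We check along the way that $e^{-L^*C_u}\ge\Pi_u$ and $\alpha_u\le1$.

The first inequality is an equality for $u=1$. If it holds at $u$, then

$$\alpha_u=\frac u{L^*}\pi_ue^{uC_u}\le\frac{\pi_u}{\Pi_u}\le1 .$$

For $u<L^*$, Bernoulli's inequality then gives

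$$e^{-L^*C_{u+1}}=e^{-L^*C_u}(1-\alpha_u)^{L^*/u}\ge e^{-L^*C_u}-\pi_ue^{(u-L^*)C_u}\ge\Pi_u-\pi_u=\Pi_{u+1}.$$

This completes the induction. With these weights the term $C_{L_k}$ cancels in (2), and (3) follows. □

*Remark.* – The map $T$ preserves the arithmetic mean of the kernels in a strategy. Hence, when all candidates are frozen and have the same size, $\widehat Q$ is the Cesàro mean of the Bayesian predictors. It is then the estimator of [3], and (3) reduces to (1).

## 3. ADAPTATION TO THE SIZE OF THE TEST SET

Let $\mathcal M$ be a countable set of models with a positive prior $\pi$. Each model $m$ supplies a $t$-predictor $Q_{m,t}$ for every $0\le t\le N-1$.

COROLLARY 1. – *Let $h_N=\sum_{u=1}^N1/u$. There is an estimator such that, for every exchangeable $P$,*

$$R(\widehat Q)\le\inf_{m\in\mathcal M}\ \min_{1\le L\le N}\Big\{R(Q_{m,N-L})+\frac1L\log\frac{Nh_N}{\pi(m)}\Big\}.$$

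*Proof.* – Apply Theorem 1 to the frozen candidates $Q_{m,N-L}$, of size $L$, with prior $\pi(m)/(Lh_N)$. □

Risk bounds usually decrease with the sample size. In that case $\log N$ can be lowered to $\log(N/L)$, which is bounded when $L$ is proportional to $N$. Put

$$\varphi(B)=B+4\log(1+B)+5 .$$

COROLLARY 2. – *There is an estimator, depending only on $\pi$ and the $Q_{m,t}$, with the following properties for every exchangeable $P$ and every $m$.*

(a) *If $R(Q_{m,t})\le r_t$ for all $t$, where $(r_t)$ is a nonincreasing sequence in $[0,\infty]$, then*

$$R(\widehat Q)\le\min_{1\le L\le N}\Big\{\frac1L\sum_{t=N-L}^{N-1}r_t+\frac1L\,\varphi\Big(\log\frac N{L\pi(m)}\Big)\Big\}.$$

(b) *If, for some $r,D\ge0$,*

$$R(Q_{m,t})\le r+D\Big(\frac1{t+1}-\frac1N\Big)\qquad(0\le t\le N-1),\tag{4}$$

*then*

$$R(\widehat Q)\le r+\frac{2\sqrt{D\Gamma}+\Gamma}N,\qquad\Gamma=\varphi\Big(\log\frac{1+\sqrt D}{\pi(m)}\Big).$$

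*Proof.* – For each $m$, with $b=\log(1/\pi(m))$, and each integer $j\ge0$, put

$$s_j=\sqrt{(1+b)^2+j}-(1+b),\qquad L_{m,j}=\lceil Ne^{-s_j}\rceil .$$

Candidate $(m,j)$ is the strategy $(Q_{m,t})_{t\ge N-L_{m,j}}$, with prior mass $\pi(m)/((j+1)(j+2))$. We apply Theorem 1, in which $L^*=N$.

(a) Fix $m$ and $L$. Put $s=\log(N/L)$, $B=b+s$ and $y=1+B$, and choose $j=\lceil y^2-(1+b)^2\rceil$. Then $s\le s_j\le s+\kappa$, where $\kappa=1/(2y)\le1/2$. Hence $Le^{-\kappa}\le L_{m,j}\le L$. Since $(r_t)$ is nonincreasing, the mean risk of this candidate is at most $L^{-1}\sum_{t\ge N-L}r_t$.

We also have $j\le y^2$, so $(j+1)(j+2)\le6y^4$. The penalty in (3), multiplied by $L$, is therefore at most

$$e^\kappa(B+\kappa+\log6+4\log y)\le\Big(1+\frac{0.65}y\Big)(B+2.3+4\log y)\le\varphi(B).$$

The last step uses $(B+2.3)/y\le2.3$ and $(4\log y)/y\le1.5$.

(b) If $D=0$, take $L=N$ in (a). Otherwise take $L=\lceil xN\rceil$ with $x=\sqrt\Gamma/(\sqrt D+\sqrt\Gamma)$. Since $\Gamma\ge1$, we have $N/L\le1+\sqrt D$. Also $N-L+1\ge(1-x)N$. Bounding each $r_t$ by $r_{N-L}$ gives

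$$R(\widehat Q)\le r-\frac DN+\frac D{(1-x)N}+\frac\Gamma{xN}=r+\frac{2\sqrt{D\Gamma}+\Gamma}N.\qquad\square$$

To measure the gain, suppose that a fixed model has risk $A+(t+1)^{-a}$, where $A\ge0$ and $a\in(0,1]$ are unknown. Then (4) holds with $r=A+N^{-a}$ and $D=N^{1-a}$, so

$$R(\widehat Q)\le R(Q_{m,N-1})+O\big(N^{-(1+a)/2}\sqrt{\log N}\big)$$

for all $a$ simultaneously. The comparison is with the model trained on the whole sample.

With a fixed test size $L\asymp N^\beta$, the corresponding remainder in (1) has order at least $N^{\beta-1-a}+N^{-\beta}$. The same is true if the estimators are updated along the test set. This is larger by a power of $N$ for every $a$ other than $2\beta-1$.

## 4. APPLICATION TO CLASSIFICATION TREES

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{0,\dots,c\}$. A *shape* $\tau$ is a finite binary tree in which each internal node has two children and carries a coordinate index $i$. We write $\ell$ for its number of leaves. A model $m$ of shape $\tau$ attaches a real threshold $a$ to each internal node, where $x$ is routed according to whether $x^i<a$.

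Let $M_{m,\theta}$ be the conditional law that assigns a probability vector $\theta_s$ to each leaf $s$. Let $Q_{m,t}$ be the Laplace (add-one) estimator computed in each leaf from $Z_1^t$. Theorem 2 of [3] states that, for every exchangeable law and every $\theta$,

$$R(Q_{m,t})\le R(M_{m,\theta})+\frac{c\ell}{t+1}.\tag{5}$$

As in Section 5 of [3], we handle the thresholds through a prior that depends on the covariates.

COROLLARY 3. – *For any positive prior $\pi$ on shapes there is an estimator such that, for every exchangeable $P$,*

$$R(\widehat Q)\le\inf_{m,\theta}\Big\{R(M_{m,\theta})+\frac{(\sqrt{c\ell}+\sqrt{\Gamma_\tau})^2}N\Big\},$$

*where $\tau$ is the shape of $m$ and*

$$\Gamma_\tau=\varphi\Big(\log\frac{1+\sqrt{c\ell}}{\pi(\tau)}+\log\binom{N+\ell-1}{\ell-1}\Big).$$

*Proof.* – Let $\Sigma$ be the multiset $\{X_1,\dots,X_N\}$, which is a function of $(X_N,Z_1^{N-1})$. Given $\Sigma$, the sample is still exchangeable and the conditional law to be estimated is unchanged.

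For a given shape, the numbers $\nu=(\nu_s)$ of points of $\Sigma$ in the leaves determine the route of every point. Indeed they determine how many points go left at each node. The sets $\{x^i<a\}$ are nested, so this number identifies the points concerned, and we proceed from the root down.

There are $\binom{N+\ell-1}{\ell-1}$ vectors $\nu$ of nonnegative integers with sum $N$. Any routing of $\Sigma$ produced by real thresholds is also produced by rational ones. Let $m(\tau,\nu)$ be the first model of shape $\tau$ with rational thresholds, in a fixed enumeration, that has counts $\nu$. If there is none, take the first model of the enumeration. This choice is measurable in $\Sigma$.

Conditionally on $\Sigma$, apply Corollary 2 to these models, sharing the mass $\pi(\tau)$ equally among the vectors $\nu$. Any model $m$ makes the same Laplace predictions as one of them. By (5) for the conditional law, (4) holds with $D=c\ell$ and with $r$ equal to $c\ell/N$ plus the conditional risk of $M_{m,\theta}$. Apply part (b) and integrate over $\Sigma$. □

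Up to lower-order terms, this is the form that Corollary 2 of [3] would take if $L$ could be optimized separately for each tree. In addition, the threshold cost $\ell\log(N+1)$ of [3] is replaced by a quantity at most $\ell\log(e(1+N/\ell))$.

## 5. A CHARACTERIZATION OF THE ATTAINABLE PENALTIES

Fix $N$, a countable set $\mathcal K$ and sizes $(L_k)$. Call a family of numbers $\varepsilon_k\ge0$ *attainable* if, for all standard Borel $\mathcal X,\mathcal Y$ and all $L_k$-strategies $S^k$, some estimator satisfies

$$R(\widehat Q)\le\inf_k\{\bar R(S^k)+\varepsilon_k\}$$

for every exchangeable $P$. Call it *weakly attainable* if this is required only for frozen strategies and i.i.d. laws.

The estimator is arbitrary. It may, for example, retrain the candidates on any subsets of the data. By convexity, randomization does not help.

Consider the following condition:

$$\text{there is }\lambda>0\text{ such that}\quad\sum_k\frac1{L_k}\,e^{-L_k(\varepsilon_k-\lambda)}\le\lambda.\tag{K}$$

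When all sizes equal $L$, it reads $\sum_ke^{-L\varepsilon_k}\le1/e$, which is Kraft's inequality up to the constant.

THEOREM 2. – (i) *If $(\varepsilon_k)$ satisfies* (K), *it is attained by a nested estimator.*

(ii) *If $(\varepsilon_k)$ is attainable, then $\varepsilon'_k=\varepsilon_k+1/L_k$ satisfies* (K).

(iii) *If $(\varepsilon_k)$ is weakly attainable, then* (K) *is satisfied by*

$$\varepsilon'_k=\varepsilon_k+\frac{3\log(1+L_k\varepsilon_k)+15}{L_k}.$$

The proof rests on two constructions. In both, $p$ is a positive probability vector on a finite set $J\subset\mathcal K$, and $b_k=\log(1/p_k)$. Candidates outside $J$ are chosen arbitrarily.

The label space is the circle $\mathbb T=\mathbb R/\mathbb Z$, and $U$ is the predictor that always returns the uniform law. Under the laws used below $R(U)$ is finite. The *gain* of a predictor $Q$ is

$$R(U)-R(Q)=E\log q(Y_N\mid X_N;Z_1^{N-1}),$$

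where $q$ is the density of the absolutely continuous part of $Q$.

LEMMA 3. – *If $(\varepsilon_k)$ is attainable, then $\sum_{k\in J}p_k\varepsilon_k\ge\sum_{k\in J}p_kb_k/L_k$.*

*Proof.* – Let $\mathcal X$ be a point, and partition $\mathbb T$ into arcs $I_k$ of lengths $p_k$. Let $P^k$ be the uniform law on $\mathbb T^N$ conditioned on $\sum_iY_i\in I_k$. It is exchangeable.

Let $S^k_t=U$ for $t<N-1$, and let $S^k_{N-1}$ be uniform on $I_k-\sum_{i<N}Y_i$. Under $P^k$ the mean gain of $S^k$ is $b_k/L_k$. Since $\sum_kp_kP^k$ is uniform, Jensen's inequality shows that the $p$-average gain of any estimator is at most zero. Average the oracle inequalities for the pairs $(P^k,S^k)$. □

The construction for i.i.d. laws and frozen candidates is more delicate. Put

$$\psi(b)=b-3\log(1+b)-5 .$$

This function is at least $-7$ on $[0,\infty)$ and increases on $[2,\infty)$. We write $R_P$ when the law must be specified.

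LEMMA 4. – *There are a space $\mathcal X$ and, for $k\in J$, an $(N-L_k)$-predictor $Q_k$ and a finitely supported probability $\rho_k$ on i.i.d. laws, such that every estimator satisfies*

$$\sum_{k\in J}p_k\int\big(R_P(\widehat Q)-R_P(Q_k)\big)\,\rho_k(dP)\ge\sum_{k\in J}\frac{p_k\,\psi(b_k)}{L_k}.\tag{6}$$

*On the support of $\rho_k$ we have $R_P(Q_k)<\infty$ and $R_P(U)\le b_k/L_k$.*

*Proof.* – Each candidate will search its own list of hypotheses. One list is short enough to be resolved with $N-L_k$ observations, whereas the union of the lists cannot be resolved with the whole sample. Put

$$\delta_k=\frac1{1+b_k},\qquad\gamma_k=\frac{(b_k-2\log(1+b_k))_+}{L_k},\qquad n_k=\big\lceil\delta_ke^{\gamma_k(N-L_k)}\big\rceil .$$

Note that $\delta_k\gamma_k\le1/L_k$.

Let $\Theta$ be the disjoint union of sets $\Theta_k$ of cardinalities $n_k$. Let $\mathcal X=\mathbb T^\Theta$, and let $P_0$ be uniform on $\mathcal X\times\mathbb T$. For $\theta\in\Theta_k$ put

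$$\xi_\theta(x,y)=e^{\gamma_k}\mathbf 1\{y-x_\theta\in[0,e^{-\gamma_k})\bmod1\}.$$

Under $P_0$ the variables $\xi_\theta$, $\theta\in\Theta$, are independent, with mean $1$ and variance $e^{\gamma_k}-1$. Let $P_\theta$ have density $\xi_\theta$ with respect to $P_0$.

The measure $\rho_k$ gives mass $\delta_k$ to $P_0^{\otimes N}$ and mass $(1-\delta_k)/n_k$ to each $P_\theta^{\otimes N}$, $\theta\in\Theta_k$. Under these laws $R(U)$ equals $0$ or $\gamma_k$, and $\gamma_k\le b_k/L_k$.

*The gain of the candidates.* Say that $\theta\in\Theta_k$ survives if $\xi_\theta(Z_i)>0$ for all $i\le N-L_k$. If exactly one $\theta\in\Theta_k$ survives, let $Q_k$ have density $(1-\delta_k)\xi_\theta+\delta_k$. Otherwise let $Q_k=U$. The density is at least $\delta_k$, so the risk is finite.

Under $P_\theta$ with $\theta\in\Theta_k$, the true $\theta$ survives. Another element of $\Theta_k$ survives with probability at most $(n_k-1)e^{-\gamma_k(N-L_k)}\le\delta_k$. By concavity of the logarithm, the gain is at least

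$$(1-\delta_k)\log\big((1-\delta_k)e^{\gamma_k}+\delta_k\big)\ge(1-\delta_k)^2\gamma_k .$$

Under $P_0$ the gain is at least $(1-e^{-\gamma_k})\log\delta_k\ge-\gamma_k\log(1+b_k)$. The $\rho_k$-average gain of $Q_k$ is therefore at least

$$(1-\delta_k)^3\gamma_k-\delta_k\gamma_k\log(1+b_k)\ge\gamma_k-\frac{3+\log(1+b_k)}{L_k}\ge\frac{\psi(b_k)+2}{L_k}.\tag{7}$$

*The gain of an arbitrary estimator.* The measure $\sum_kp_k\rho_k$ gives weight $a_0=\sum_kp_k\delta_k$ to $P_0$, and weight $a_\theta=p_k(1-\delta_k)/n_k$ to $P_\theta$ for $\theta\in\Theta_k$. Put

$$G_\theta=a_\theta\prod_{i<N}\xi_\theta(Z_i),\qquad F=a_0+\sum_\theta G_\theta,\qquad F'=a_0+\sum_\theta G_\theta\,\xi_\theta(Z_N).$$

Let $E_0$ denote expectation under $P_0^{\otimes N}$. The average gain of $\widehat Q$ is $E_0[F'\log\hat q]$. As a function of $Y_N$, the ratio $F'/F$ is a probability density. Gibbs' inequality and $\log x\le x-1$ thus give

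$$E_0[F'\log\hat q]\le E_0\Big[F'\log\frac{F'}F\Big]\le E_0\frac{(F'-F)^2}F=\sum_k\sum_{\theta\in\Theta_k}(e^{\gamma_k}-1)\,E_0\frac{G_\theta^2}F.\tag{8}$$

The equality uses the independence of the $\xi_\theta(Z_N)$.

The variables $G_\theta$ are also independent. If $\gamma_k=0$, then $G_\theta$ is constant and contributes nothing to (8). If $\gamma_k>0$, then $G_\theta$ has mean $a_\theta$ and takes its values in $\{0,g_\theta\}$, where $g_\theta=a_\theta e^{\gamma_k(N-1)}$ satisfies

$$g_\theta e^{\gamma_k}\le\frac{p_ke^{\gamma_kL_k}}{\delta_k}=\delta_k.\tag{9}$$

It follows that $\operatorname{Var}F\le\sum_kp_k\delta_k=a_0$. Since $F\ge a_0$ and $E_0F=1$,

$$E_0\frac1F=1+E_0\frac{(F-1)^2}F\le2 .$$

Now $G_\theta$ is independent of $F-G_\theta$, and $g_\theta+F-G_\theta\ge F$. Hence

$$E_0\frac{G_\theta^2}F=a_\theta g_\theta\,E_0\frac1{g_\theta+F-G_\theta}\le2a_\theta g_\theta .$$

By (9), $(e^{\gamma_k}-1)g_\theta\le\gamma_k\delta_k\le1/L_k$. So (8) is at most $2\sum_kp_k/L_k$. Subtracting this from the $p$-average of (7) proves (6). □

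*Proof of Theorem 2.* – (i) Put

$$\sigma_k=e^{-L_k(\varepsilon_k-\lambda)},\qquad\beta_u=\sum_{k:L_k=u}\sigma_k,\qquad w_k=\frac{\sigma_k}{1+\beta_{L_k}}.$$

By (K) each $\beta_u$ is finite, and $1-\alpha_u=1/(1+\beta_u)$. The penalty in (2) equals

$$\varepsilon_k-\lambda+\sum_{u\le L_k}\frac{\log(1+\beta_u)}u\le\varepsilon_k-\lambda+\sum_u\frac{\beta_u}u\le\varepsilon_k .$$

(ii) and (iii). Put $y_k=L_k\varepsilon_k$ and $x_k=L_k\varepsilon'_k$. For a finite nonempty $J$, let $\lambda_J$ be the real number for which the weights $p_k=e^{-x_k+L_k\lambda_J}$, $k\in J$, sum to one. Thus $b_k=x_k-L_k\lambda_J$. We claim that

$$\sum_{k\in J}\frac{p_k}{L_k}\le\lambda_J.\tag{10}$$

In case (ii), $b_k/L_k=\varepsilon_k+1/L_k-\lambda_J$, so (10) is Lemma 3.

In case (iii), Lemma 4 gives

$$\sum_{k\in J}\frac{p_k}{L_k}\big(\psi(b_k)-y_k\big)\le0.\tag{11}$$

We have $1+x_k\le16+4y_k\le e^3(1+y_k)$, and hence $\psi(x_k)\ge y_k+1$. If $\lambda_J$ were negative, we would have $b_k>x_k\ge2$, and every term of (11) would be positive. So $\lambda_J\ge0$ and $b_k\le x_k$. Consequently

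$$\psi(b_k)\ge\psi(x_k)-L_k\lambda_J\ge y_k+1-L_k\lambda_J ,$$

and (11) yields (10).

Finally let $J$ increase to $\mathcal K$. The numbers $\lambda_J$ decrease to a limit $\lambda$, and $\lambda\ge1/N$ by (10). Again by (10), $\sum_{k\in J}L_k^{-1}e^{-x_k+L_k\lambda}\le\lambda_J$. Passing to the limit gives (K). □

We can now check the logarithmic terms of Section 3. For $a\ge0$ write $a'=a+3\log(1+a)+15$.

COROLLARY 4. – (a) *Give the penalty $a_1/N$ to one candidate of size $N$, and the penalty $a_2/L$ to $M$ further candidates of size $L$. If these penalties are weakly attainable, then*

$$a_2'\ge\log\frac{MN}{2a_1'L}.$$

(b) *Take one candidate of each size $L\in[N/2,N]$, with penalty $a/L$. If these penalties are weakly attainable, then $4a'e^{a'}\ge N$.*

(c) *Let $a,\eta\ge0$, $D>1$ and $b=\log(M\sqrt D)$, with $1\le b\le D\le N^2$. Suppose that, for any $0$-predictor $Q_*$ and any $M$ models, some estimator has the following two properties under every i.i.d. law: $R(\widehat Q)\le R(Q_*)+a/N$; and $R(\widehat Q)\le r+\eta$ for every $r$ such that one of the models satisfies* (4). *Then*

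$$\eta\ge\frac{\sqrt D}N\Big(\frac{\psi(b)}{2\sqrt b}-a-7\Big).$$

*Proof.* – (a) Take $\lambda$ from Theorem 2(iii). The first candidate gives $e^{N\lambda-a_1'}\le N\lambda\le e^{N\lambda/2}$, so $\lambda\le2a_1'/N$. The others give $Me^{-a_2'}/L\le\lambda$.

(b) As in (a), $\lambda\le2a'/N$. The sum in (K) has at least $N/2$ terms, each at least $e^{-a'}/N$.

(c) We may assume $\psi(b)\ge0$. Put $L=\lceil N\sqrt{b/D}\rceil$, so that $L\le N$ and $L\le2N\sqrt{b/D}$. Apply Lemma 4 to one candidate $Q_*$ of size $N$ and mass $1-D^{-1/2}$, and to $M$ candidates $Q_m$ of size $L$ and mass $e^{-b}$ each.

Define $Q_{m,t}=U$ for $t<N-L$, and $Q_{m,t}=Q_m$ otherwise. On the support of $\rho_m$, for $t<N-L$,

$$R(U)\le\frac bL\le\frac{DL}{N^2}\le D\Big(\frac1{t+1}-\frac1N\Big).$$

So (4) holds there with $r=R(Q_m)$. Inequality (6) now gives $a/N+\eta/\sqrt D\ge-7/N+\psi(b)/(L\sqrt D)$, and the claim follows. □

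These statements have the following meaning.

- By (a), if $a_1$ stays bounded, then $a_2\ge(1-o(1))\log(MN/L)$ as $MN/L\to\infty$. Theorem 1 and Corollary 2(a) attain this with prior masses $1/2$ and $1/(2M)$. The cost of the model and the cost of the split therefore add, each with constant one.
- By (b), the term $\log(Nh_N)$ in Corollary 1 is asymptotically optimal, even for a single model, since one model may supply unrelated predictors at different sample sizes.
- By (c), for bounded $a$ and large $b$, the remainder $\eta$ has order at least $\sqrt{Db}/N$. Corollary 2(b), with the same prior, attains this order.

## 6. DISCUSSION

Some of the ingredients have clear ancestors. Lemma 2 can be read as a constructive version of the fact that conditional entropies decrease along a stationary sequence [10]. The weighted entropy $\sum_kL_k^{-1}p_k\log(1/p_k)$ of Lemma 3 is the regularizer used by Bubeck, Devanur, Huang and Niazadeh [5] for experts with different loss ranges. A logarithm of a ratio of scales also appears in their bounds, and this analogy guided our choice of weights.

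The mechanism behind Corollary 4(a), where a very small risk at one law forces a logarithmic loss at others, is that of the constrained risk inequality of Brown and Low [4]. The lists in Lemma 4 are random codes in Shannon's sense [10]. Nachum, Urbanke and Weinberger [14] prove lower bounds for a different problem, the accuracy of cross-validation as an estimate of risk.

Two other methods use the dependence of the risk on the sample size. The switch distribution of van Erven, Grünwald and de Rooij [11] follows the best model as the sample grows, and is analysed through the risk accumulated from the first observation. Patil, Kuchibhotla, Wei and Rinaldo [15] compare several training sizes on one validation set. In (3), by contrast, each candidate is judged only on its own final stretch of sample sizes, and its penalty is divided by the length of that stretch.

The results have three limits. Like (1), they hold in expectation. The lower bounds concern worst-case candidates with continuous labels, so they do not show that Corollary 3 is optimal for trees. Finally, we do not know whether the term $\log(1+L_k\varepsilon_k)$ in Theorem 2(iii) reflects a real advantage in the i.i.d. frozen case or only the method of proof.
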